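# A Short Distribution-Free Proof of the Universality of the kd-switch Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the kd-switch online predictor of Lhéritier and Cazals is pointwise universal: its normalized log loss converges almost surely to the conditional entropy of the labels given the features. The original proof imports an analysis of the diameters of k-d tree cells and a convergence theorem for divergences on data-dependent partitions. We replace both with one inequality about half-spaces, obtained from symmetry and Cauchy–Schwarz, followed by martingale convergence. The argument also removes the original hypothesis of absolute continuity.

## 1 Introduction

**Universal prediction with side information.** An online predictor receives a feature vector $Z_n\in\mathbb R^d$, assigns a probability to each possible label, and is then shown the true label $L_n$. Its log loss is the negative logarithm of the probability it gave to that label (see the survey [10]). When the pairs are i.i.d. copies of $(Z,L)$, a predictor that knows their law loses $H(L|Z)$ per sample in the long run. A predictor is *pointwise universal* if it almost surely does as well without knowing the law. Such predictors yield, for instance, consistent sequential two-sample tests [7].

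Lhéritier and Cazals [8] introduced the *kd-switch* predictor, which runs Context Tree Switching [13] on a randomized k-d tree grown from the features. Their main theorem [8, Thm. 1] states that it is pointwise universal when the laws of $Z$ given $L$ have Lebesgue densities. Their proof, the only one we know of, has three parts. A redundancy bound adapted from [13, 14] compares the predictor with any fixed pruning of the tree. The cell diameters are shown to vanish, by appeal to the proof of [4, Thm. 20.3]. Finally, a theorem of Silva [12, Thm. 4.2] turns vanishing diameters into convergence of conditional entropies. Most of the work in the last two parts is done in the cited sources.

Shrinking cells are the usual route to consistency for data-dependent partitions [4, 9]. An exception is the work of Biau and Devroye [3], who treat a different tree classifier, whose cells need not shrink, under nonatomic marginals. The cells of a k-d tree that meet an axis-parallel hyperplane are a classical object in the analysis of partial match queries [2], also for random directions [5]. Those analyses count such cells, whereas we follow probability mass inside them.

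Our proof differs from that of [8] in two ways. First, its geometric part concerns a single half-space $B=\{z:z[j]\le q\}$. If $U_m$ is the mass of the points of $B$ whose cell is not yet contained in $B$ after $m$ cuts, then the next cut lowers $U_m$ by at least $U_m^2/(2d(m+1))$ on average. The harmonic series diverges, so $U_m\to0$. No diameter, density or change of coordinates appears. Second, its coding part needs no explicit redundancy bound, only the subadditivity of the asymptotic loss along the tree. The first point is the new idea; the second streamlines the argument of [13, Thm. 3] and [8, Lemma 1].

Beyond basic measure theory, we use only Stirling's formula, the strong law of large numbers, the Borel–Cantelli lemma and Lévy's upward theorem. Complete proofs are in Appendix A.

## 2 Basic definitions and notations

Let $\mathcal L$ be a finite alphabet of size $r$, and let $(Z_t,L_t)_{t\ge1}$ be i.i.d. copies of a pair $(Z,L)$ with values in $\mathbb R^d\times\mathcal L$. We write $x^n$ for $x_1,\dots,x_n$ and $z[j]$ for the $j$-th coordinate of $z$. All logarithms are binary, and $0\log0=0$.

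Let $\mu$ be the law of $Z$, and let $\eta(z)=(\eta_\lambda(z))_{\lambda\in\mathcal L}$ be a Borel version of the law of $L$ given $Z=z$. To a Borel set $\gamma\subset\mathbb R^d$ we attach its vectors of label counts and label probabilities,

$$
N_n(\gamma)\equiv\big(\#\{t\le n: Z_t\in\gamma,\ L_t=\lambda\}\big)_{\lambda\in\mathcal L},
\qquad
p(\gamma)\equiv\int_\gamma\eta\,d\mu .
$$

For $v\in[0,\infty)^{\mathcal L}$, put $|v|\equiv\sum_\lambda v_\lambda$ and

$$
h(v)\equiv|v|\log|v|-\sum_\lambda v_\lambda\log v_\lambda .
$$

The function $h$ is continuous, satisfies $h(cv)=c\,h(v)$ for $c\ge0$, and is the Shannon entropy on probability vectors. The conditional entropies of $L$ given $Z$, and given the cell of $Z$ in a finite partition $A$, are

$$
H(L|Z)=\int h(\eta)\,d\mu,
\qquad
H(L|A)=\sum_{\gamma\in A}h(p(\gamma)).
$$

When $A$ is random, so is $H(L|A)$.

We use *Lévy's upward theorem* [15, Thm. 14.2] in its standard form: if $f$ is integrable on a probability space and the $\sigma$-fields $\mathcal G_0\subset\mathcal G_1\subset\cdots$ together generate $\mathcal G$, then $\mathbb E[f|\mathcal G_m]\to\mathbb E[f|\mathcal G]$ almost everywhere.

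## 3 The kd-switch distribution

We recall the construction of [8, Sec. 3].

**The randomized k-d tree.** Let $J_1,J_2,\dots$ be uniform on $\{1,\dots,d\}$, independent of each other and of the samples. Start from $\pi_0\equiv\{\mathbb R^d\}$. At time $n$, the cell $\gamma\in\pi_{n-1}$ that contains $Z_n$ is replaced with its two children

$$
\gamma_1\equiv\{z\in\gamma: z[J_n]\le Z_n[J_n]\},
\qquad
\gamma_2\equiv\gamma\setminus\gamma_1 .
$$

This gives the partition $\pi_n$, and we call $s(\gamma)\equiv n$ the *splitting time* of $\gamma$. A cell that is never split has $s(\gamma)\equiv\infty$. Cells are regarded as nodes of the tree and may be empty, so $\pi_m$ has exactly $m+1$ cells. It is determined by the $\sigma$-field $\mathcal F_m$ generated by $(Z_t,L_t,J_t)_{t\le m}$.

**Switching in a cell.** The Krichevsky–Trofimov probability [6] of the labels that fall in $\gamma$ up to time $n$ is their likelihood under the Dirichlet$(\frac12,\dots,\frac12)$ mixture of i.i.d. laws:

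$$
K_n(\gamma)\equiv\frac{\Gamma(r/2)}{\Gamma(1/2)^r}\,
\frac{\prod_\lambda\Gamma(v_\lambda+1/2)}{\Gamma(|v|+r/2)},
\qquad v=N_n(\gamma).
\tag{1}
$$

Each cell switches between a model $a$, which predicts with $K$, and a model $b$, which defers to the children once they exist. The prior $w$ on model sequences is the law of the Markov chain on $\{a,b\}$ that starts uniformly and changes state at step $u\ge2$ with probability $1/u$. For $1\le k\le n$, each of the two constant sequences of length $k$ thus has weight

$$
\frac12\prod_{u=2}^k\Big(1-\frac1u\Big)=\frac1{2k}\ge\frac1{2n}.
\tag{2}
$$

Let $t_1<\dots<t_k$ be the times $t\le n$ with $Z_t\in\gamma$, including those that precede the creation of $\gamma$. Define

$$
P_n(\gamma)\equiv\sum_{i^k\in\{a,b\}^k}w(i^k)\prod_{u=1}^k\phi^\gamma_{i_u}(t_u),
\tag{3}
$$

with $P_n(\gamma)\equiv1$ if $k=0$, where

$$
\phi_a^\gamma(t)\equiv\frac{K_t(\gamma)}{K_{t-1}(\gamma)},
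\qquad
\phi_b^\gamma(t)\equiv
\begin{cases}
\phi_a^\gamma(t)&\text{if }t<s(\gamma),\\[1ex]
\dfrac{P_t(\gamma_1)\,P_t(\gamma_2)}{P_{t-1}(\gamma_1)\,P_{t-1}(\gamma_2)}&\text{if }t\ge s(\gamma).
\end{cases}
$$

The recursion terminates because only $n$ cells are split by time $n$, and all these quantities are positive. Neither $K_t(\gamma)$ nor $P_t(\gamma)$ changes at a time $t$ with $Z_t\notin\gamma$. In particular, the child that does not contain $Z_t$ contributes a factor $1$ to $\phi_b^\gamma(t)$. Hence Eq. 3 is the definition of [8], indexed by global time instead of by rank within each cell.

**Definition of $P_{\rm kds}$.** The kd-switch distribution is the value at the root:

$$
P_{\rm kds}(L^n|Z^n)\equiv P_n(\mathbb R^d).
$$

**Remark 1.** For fixed features and directions, $P_{\rm kds}(\cdot|Z^n)$ is a probability distribution on $\mathcal L^n$. Indeed, if $Z_t\in\gamma$, then summing $P_t(\gamma)$ over the values of $L_t$ gives $P_{t-1}(\gamma)$. This follows by induction upward from the leaves of the tree at time $t$: both $\phi_a^\gamma(t)$ and $\phi_b^\gamma(t)$ sum to $1$ over $L_t$, and $w(i^{k-1}a)+w(i^{k-1}b)=w(i^{k-1})$.

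## 4 Pointwise universality

We prove the following statement. Here and below, "almost surely" refers to the samples and the directions together.

**Theorem 1.** *For every law of $(Z,L)$ on $\mathbb R^d\times\mathcal L$,*

$$
\lim_{n\to\infty}-\frac1n\log P_{\rm kds}(L^n|Z^n)=H(L|Z)\quad\text{a.s.}
$$

Theorem 1 of [8] is the inequality "$\le$" in the case where the laws of $Z$ given $L$ are absolutely continuous. We first compare the predictor with each partition $\pi_m$, and then show that these partitions lose no information in the limit.

**Competing with a fixed partition.** The asymptotic loss of a cell is at most that of its own Krichevsky–Trofimov estimator, and at most the sum of the asymptotic losses of its children. This gives the first lemma.

**Lemma 1.** *Almost surely, for every $m\ge0$,*

$$
\limsup_{n\to\infty}-\frac1n\log P_{\rm kds}(L^n|Z^n)\le H(L|\pi_m).
$$

**Filling half-spaces with cells.** The next lemma is all that we need about the geometry of the tree.

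**Lemma 2.** *Fix $j\in\{1,\dots,d\}$ and $q\in\mathbb R$, and let $B\equiv\{z:z[j]\le q\}$. Almost surely, the cells of the tree that are contained in $B$ cover $B$ up to a $\mu$-null set.*

Consequently the cells generate the Borel sets up to null sets. Convergence of conditional entropy along such partitions is classical (see, e.g., [11]), and we include the short argument.

**Corollary 1.** *Almost surely, $H(L|\pi_m)\to H(L|Z)$ as $m\to\infty$.*

**Pointwise universality.** Letting $m\to\infty$ in Lemma 1 gives the upper bound of Theorem 1. The matching lower bound, and with it the existence of the limit, comes from a standard argument of Barron [1] that applies to any predictor.

**Remark 2.** The switching rates enter only through Eq. 2. The proof therefore also covers the Context Tree Weighting variant of [8], in which each constant sequence has weight $1/2$.

**Remark 3.** The shrinking-diameter condition used in [8] can fail in the setting of Theorem 1. If $d=1$ and $\mu$ is uniform on $\{0,1\}$, the cells of $0$ and $1$ always contain $(-\infty,0]$ and $(0,1]$, respectively.

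## 5 Outlook

The proof suggests two questions. The Cauchy–Schwarz step in Lemma 2 counts all $m+1$ cells, although only those that cross the boundary of $B$ contribute. A sharper count, in the spirit of [5], might lead to finite-sample loss bounds for regular $\eta$. One may also ask which sets should take the place of half-spaces for the metric trees proposed in [8].

## A Proofs

**Proof of Lemma 1.** Given $\mathcal F_m$, the partition $\pi_m$ is fixed and the samples after time $m$ are i.i.d. copies of $(Z,L)$. By the strong law, almost surely $N_n(\gamma)/n\to p(\gamma)$ for all $m$ and all $\gamma\in\pi_m$. Fix such an outcome.

For fixed $c>0$ and integers $k\ge0$, Stirling's formula gives $\log\Gamma(k+c)=k\log(k/e)+O(\log(k+2))$. By Eq. 1, $-\log K_n(\gamma)=h(N_n(\gamma))+O(\log n)$. Since $h$ is homogeneous and continuous, $-\frac1n\log K_n(\gamma)\to h(p(\gamma))$.

Let $R(\gamma)\equiv\limsup_n-\frac1n\log P_n(\gamma)$. Keep only the term $a\cdots a$ in Eq. 3. The product telescopes, so Eq. 2 gives $P_n(\gamma)\ge K_n(\gamma)/(2n)$, and

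$$
R(\gamma)\le h(p(\gamma)).
\tag{4}
$$

If $\gamma$ is split at time $s$, keep only the term $b\cdots b$ instead. For $n\ge s$, telescoping gives

$$
P_n(\gamma)\ge\frac1{2n}\cdot\frac{K_{s-1}(\gamma)}{P_{s-1}(\gamma_1)P_{s-1}(\gamma_2)}\cdot P_n(\gamma_1)P_n(\gamma_2).
$$

The middle factor is positive and does not depend on $n$, so $R(\gamma)\le R(\gamma_1)+R(\gamma_2)$. Applying this to the first $m$ splits, and then using Eq. 4, we get

$$
R(\mathbb R^d)\le\sum_{\gamma\in\pi_m}R(\gamma)\le H(L|\pi_m).\qquad\square
$$

**Proof of Lemma 2.** Let $S_m$ be the set of points of $B$ whose cell in $\pi_m$ is not contained in $B$, and let $U_m\equiv\mu(S_m)$. The sets $S_m$ decrease, so $U_m$ decreases to $U_\infty\equiv\mu(\bigcap_mS_m)$. We must show that $U_\infty=0$ almost surely.

Let $\gamma\in\pi_m$ and $x\in\gamma\cap S_m$. Suppose that

$$
J_{m+1}=j,\qquad Z_{m+1}\in\gamma\cap S_m,\qquad x[j]\le Z_{m+1}[j].
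$$

Then the new cell of $x$ is $\{z\in\gamma:z[j]\le Z_{m+1}[j]\}$. It is contained in $B$ because $Z_{m+1}\in B$, and so $x\notin S_{m+1}$. The pair $(Z_{m+1},J_{m+1})$ is independent of $\mathcal F_m$, so integrating over $x$ gives

$$
\begin{aligned}
\mathbb E[U_m-U_{m+1}\mid\mathcal F_m]
&\ge\frac1d\sum_{\gamma\in\pi_m}(\mu\otimes\mu)\big\{(x,z)\in(\gamma\cap S_m)^2:x[j]\le z[j]\big\}\\
&\ge\frac1{2d}\sum_{\gamma\in\pi_m}\mu(\gamma\cap S_m)^2
\;\ge\;\frac{U_m^2}{2d(m+1)} .
\end{aligned}
$$

The second inequality holds by symmetry, since every pair satisfies $x[j]\le z[j]$ or $z[j]\le x[j]$. The third is Cauchy–Schwarz over the $m+1$ cells. Taking expectations and summing over $m$, with $1\ge U_0$ and $U_m\ge U_\infty\ge0$, we obtain

$$
1\ge\frac{\mathbb E[U_\infty^2]}{2d}\sum_{m=0}^{M}\frac1{m+1}\qquad\text{for every }M.
$$

Hence $\mathbb E[U_\infty^2]=0$. $\square$

**Proof of Corollary 1.** Almost surely, the conclusion of Lemma 2 holds for all $j$ and all rational $q$ at once. Fix such a tree and work on the probability space $(\mathbb R^d,\mu)$. Let $\mathcal G$ be the $\sigma$-field generated by the countably many cells.

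The Borel sets that differ from a member of $\mathcal G$ by a $\mu$-null set form a $\sigma$-field. It contains the half-spaces $\{z:z[j]\le q\}$ with $q$ rational, and hence every Borel set. Thus $\mathbb E_\mu[\eta|\mathcal G]$ and $\eta$ have the same integral over every Borel set, so they agree $\mu$-a.e.

By Lévy's upward theorem, $\eta^{(m)}\equiv\mathbb E_\mu[\eta|\sigma(\pi_m)]\to\eta$ $\mu$-a.e. On each cell $\gamma\in\pi_m$ of positive mass, $\eta^{(m)}$ is the probability vector $p(\gamma)/\mu(\gamma)$. Homogeneity and continuity of $h$, with bounded convergence, now give

$$
H(L|\pi_m)=\int h(\eta^{(m)})\,d\mu\longrightarrow\int h(\eta)\,d\mu=H(L|Z).\qquad\square
$$

**Proof of Theorem 1.** Write $P_n\equiv P_{\rm kds}(L^n|Z^n)$. By Lemma 1 and Corollary 1,

$$
\limsup_{n\to\infty}-\frac1n\log P_n\le H(L|Z)\quad\text{a.s.}
$$

For the lower bound, let $Q_n\equiv\prod_{t\le n}\eta_{L_t}(Z_t)$, which is almost surely positive. Conditioning on the features and directions and using Remark 1, we get $\mathbb E[P_n/Q_n]\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $P_n\le n^2Q_n$ for all large $n$. The variables $-\log\eta_{L_t}(Z_t)$ are i.i.d. and nonnegative, with mean $H(L|Z)\le\log r$. The strong law therefore gives

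$$
\liminf_{n\to\infty}-\frac1n\log P_n\ge\lim_{n\to\infty}-\frac1n\log Q_n=H(L|Z)\quad\text{a.s.}\qquad\square
$$
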